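# Passty's theorem for N weakly coupled players: an exact condition on the coupling and the order of play

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ players, each with a maximal monotone operator, coupled by a penalty $\frac12\|L_1x_1+\dots+L_Nx_N\|^2$ whose linear map has closed range. They move in turn, with costs to change, while the weight $1/\epsilon_k$ of the penalty increases, with $(\epsilon_k)\in\ell^2\setminus\ell^1$. We attach an explicit number $\kappa\in[0,+\infty]$ to the coupling, the costs and the order of play. Assume that a constrained equilibrium exists and that the usual qualification condition holds. If $\kappa\le1$, the weighted averages of the iterates converge weakly to such an equilibrium. If each operator is a subdifferential plus a monotone operator of linear growth, $\kappa<+\infty$ is enough. Both thresholds are exact once each strategy space is replaced by its square: beyond them, some strongly monotone problem has iterates and averages tending to infinity. Sums of two-player couplings have $\kappa\le\frac12$. The penalty $\frac12\|x_1+x_2+x_3\|^2$ has $\kappa=+\infty$ for all costs.

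## 1. SETTING

- $X_1,\dots,X_N,Z$ are real Hilbert spaces, $X=X_1\times\dots\times X_N$, and $z=(x_1,\dots,x_N)$.
- $A_j$ is maximal monotone on $X_j$, and $A=A_1\times\dots\times A_N$.
- $L_j:X_j\to Z$ is bounded linear, and $Lz=\sum_jL_jx_j$ has closed range.
- $\Psi(z)=\frac12\|Lz\|^2$ and $C=\ker L$. Thus $N_C(y)=C^\perp=\operatorname{ran}L^*$ for $y\in C$.
- $\alpha_j\ge0$ is the cost to change of player $j$, and $L_j^*L_j+\alpha_jI$ is coercive.

Given $\epsilon_k>0$, the players $j=1,\dots,N$ move in this order at round $k$:

$$(BR)\qquad \epsilon_kA_jx_j^{k+1}+L_j^*\Big(\sum_{l\le j}L_lx_l^{k+1}+\sum_{l>j}L_lx_l^{k}\Big)+\alpha_j(x_j^{k+1}-x_j^k)\ni0 .$$

Each inclusion has a unique solution. For $A_j=\partial f_j$, this is a best response with cooperation weight $1/\epsilon_k$, the cost to change being measured on the scale of the coupling. Set

$$\sigma_n=\sum_{k<n}\epsilon_k,\qquad \bar z_n=\frac1{\sigma_n}\sum_{k<n}\epsilon_kz_{k+1}.$$

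We use two assumptions.

- $(\mathcal H_0)$ $A+N_C$ is maximal monotone, and $S=(A+N_C)^{-1}(0)\neq\emptyset$.
- $(\mathcal H_1)$ $(\epsilon_k)\in\ell^2\setminus\ell^1$.

For quadratic $\Psi$, the Attouch–Czarnecki summability condition amounts to closed range and square summability.

**Motivation.** Attouch and Czarnecki [1, 4] prove ergodic convergence for $\dot z+\epsilon(t)Az+\nabla\Psi(z)\ni0$. The lecture [1] observes that its alternating discretization for $\Psi=\frac12\|x_1-x_2\|^2$ is Passty's algorithm [9], and proposes passing to general couplings. The continuous system does not depend on how the variables are divided among players. This suggests a question.

> For which couplings does the ergodic theorem survive when $N$ players move in turn?

The answer involves a skew form, which we call the *order form*, and a norm:

$$\omega(u,v)=\sum_{l<j}\big(\langle L_lu_l,L_jv_j\rangle-\langle L_ju_j,L_lv_l\rangle\big),\qquad \|u\|_P^2=\sum_j\big(\|L_ju_j\|^2+2\alpha_j\|u_j\|^2\big).$$

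Let $\kappa$ be the least nonnegative constant such that

$$\omega(u,v)^2\le\kappa\,\big(\|Lu\|^2+\|Lv\|^2\big)\big(\|u\|_P^2+\|v\|_P^2\big)\qquad\forall u,v\in X,\tag{1}$$

with $\kappa=+\infty$ if there is none.

**Claim.** Under $(\mathcal H_0)$ and $(\mathcal H_1)$, with $(\epsilon_k)$ nonincreasing, the averages behave as follows.

| | $A_j$ maximal monotone | $A_j=\partial f_j+B_j$, with $B_j$ monotone of linear growth |
|---|---|---|
| $\kappa\le1$ | converge weakly | converge weakly |
| $1<\kappa<+\infty$ | may tend to infinity | converge weakly |
| $\kappa=+\infty$ | may tend to infinity | may tend to infinity |

The divergent examples belong to the *doubled game*, with spaces $X_j\times X_j$, operators $L_j\times L_j$ and the same costs. Doubling does not change $\kappa$.

**Earlier work.** The closest result is that of Attouch, Cabot, Frankel and Peypouquet [3], who study $(BR)$ for two players and prove ergodic and weak convergence theorems. Weak couplings with fixed weights are treated in [2]. Simultaneous moves of any number of players are covered by [5], and cyclic coordinate updates with small steps by [7]. The divergence of three-block ADMM [6] is a related phenomenon for a different algorithm. I know of no earlier characterization of the admissible couplings for $(BR)$.

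Factoring a frequency inequality to obtain a Lyapunov function is a classical idea from passivity theory; see [8] for its use in optimization. Lemma 3 below adapts the Opial–Passty argument.

**Contents.** Section 2 constructs the Lyapunov function. Sections 3 and 4 prove convergence. Sections 5 and 6 show that the thresholds are exact. Section 7 gives examples. The letter $c$ denotes positive constants independent of $k$.

## 2. THE ORDER FORM

Set $H=L^*L$ and $P=\operatorname{diag}(P_j)$, where $P_j=L_j^*L_j+2\alpha_jI$. Let $\Omega$ have blocks $\Omega_{jl}=\operatorname{sgn}(j-l)L_j^*L_l$. Then $P$ is coercive, $\Omega^*=-\Omega$ and $\omega(u,v)=\langle\Omega u,v\rangle$. With $M_\pm=\frac12(P+\Omega\pm H)$, the algorithm reads

$$M_+z_{k+1}-M_-z_k+\epsilon_kp_k=0,\qquad p_k\in Az_{k+1}.\tag{2}$$

Taking the scalar product with $\delta_k=z_{k+1}-z_k$ gives

$$\tfrac12\|\delta_k\|_P^2+\Psi(z_{k+1})-\Psi(z_k)+\epsilon_k\langle p_k,\delta_k\rangle=0.\tag{3}$$

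On the complexification $X^{\mathbb C}$, define the self-adjoint operators

$$Q_\tau(\phi)=\cos^2\!\phi\;H+i\sin\phi\cos\phi\;\Omega+\tau\sin^2\!\phi\;P,\qquad \tau>0.$$

**Lemma 1.**

- (i) $\kappa\le\tau$ if and only if $Q_\tau(\phi)\ge0$ for all real $\phi$.
- (ii) $\kappa<+\infty$ if and only if $\omega$ vanishes on $C\times C$. In that case $\kappa\le1$ as soon as $\min_j\alpha_j$ is large enough.

*Proof.* For $\zeta=u+iv$,

$$\langle Q_\tau(\phi)\zeta,\zeta\rangle=\cos^2\!\phi\,(\|Lu\|^2+\|Lv\|^2)+2\sin\phi\cos\phi\;\omega(u,v)+\tau\sin^2\!\phi\,(\|u\|_P^2+\|v\|_P^2).$$

The discriminant criterion gives (i).

If $\kappa$ is finite, (1) forces $\omega=0$ on $C\times C$. Conversely, assume that $\omega$ vanishes there. Let $u',v'$ be the projections of $u,v$ on $C^\perp$. Since $L$ has closed range,

$$|\omega(u,v)|=|\omega(u',v)+\omega(u-u',v')|\le c\,(\|Lu\|\|v\|+\|u\|\|Lv\|),$$

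with $c$ independent of the costs. Now use Cauchy–Schwarz, the coercivity of $P$, and $\|u\|_P^2\ge2\min_j\alpha_j\,\|u\|^2$. ∎

Doubling replaces $Q_\tau$ by $Q_\tau\oplus Q_\tau$, so it preserves $\kappa$.

We use the operator Fejér–Riesz theorem [10] in the following form. If $G_0,G_1$ are bounded operators on a complex Hilbert space and $G_0+\bar\rho G_1+\rho G_1^*\ge0$ for all $|\rho|=1$, then this expression equals $(R_+-\bar\rho R_-)^*(R_+-\bar\rho R_-)$ for some bounded operators $R_\pm$. Separability is immaterial, since the space is an orthogonal sum of separable reducing subspaces.

**Lemma 2.** Let $\tau>0$ be finite, with $\tau\ge\kappa$. There are bounded operators $R_\pm$ from $X$ to a real Hilbert space $\mathcal K$ such that the quadratic form

$$V(u)=\|R_-u\|^2+\tfrac{1-\tau}4\|u\|_P^2$$

satisfies, for all $u,u'\in X$,

$$\|(R_+-R_-)u\|=\|Lu\|,\qquad\|(R_++R_-)u\|^2=\tau\|u\|_P^2,\tag{4}$$

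$$\langle M_+u'-M_-u,u'\rangle=V(u')-V(u)+\|R_+u'-R_-u\|^2+\tfrac{1-\tau}4\|u'-u\|_P^2,\tag{5}$$

$$V(u)\ge\tfrac18\|u\|_P^2-\tfrac\tau2\|Lu\|^2.\tag{6}$$

*Proof.* With $\rho=e^{2i\phi}$, we have $Q_\tau(\phi)=G_0+\bar\rho G_1+\rho G_1^*$, where $G_0=\frac12(H+\tau P)$ and $G_1=-\frac14(\tau P+\Omega-H)$. The factorization gives

$$R_+^*R_++R_-^*R_-=\tfrac12(H+\tau P),\qquad 2R_+^*R_-=\tfrac12(\tau P+\Omega-H).$$

Restrict $R_\pm$ to $X$, and take $\mathcal K=X^{\mathbb C}$ with the real part of its scalar product. The values $\rho=\pm1$ give (4). The left side of (5) equals

$$\|R_+u'\|^2+\|R_-u'\|^2-2\langle R_-u,R_+u'\rangle+\tfrac{1-\tau}2\langle P(u'-u),u'\rangle,$$

which is the right side. Finally, $2R_-=(R_++R_-)-(R_+-R_-)$ and (4) give

$$4V(u)\ge\|u\|_P^2-2\sqrt\tau\,\|u\|_P\|Lu\|\ge\tfrac12\|u\|_P^2-2\tau\|Lu\|^2.\qquad∎$$

## 3. ERGODIC CONVERGENCE RESULTS: $\kappa\le1$

**Theorem 1.** Assume

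- $(\mathcal H_0)$ and $(\mathcal H_1)$;
- either $\kappa<1$, or $\kappa=1$ and $(\epsilon_k)$ is nonincreasing.

Then, for every sequence generated by $(BR)$,

- $(z_k)$ is bounded;
- $\bar z_n$ converges weakly to a point of $S$.

We isolate the last step of the proof.

**Lemma 3.** Assume $(\mathcal H_0)$ and $\sigma_n\to+\infty$. Let $(z_k)$ be bounded, and let $V$ be given by Lemma 2. Suppose that for each $(y,\eta)\in\operatorname{gph}(A+N_C)$ there are real numbers $v_k$ and a sequence $(\gamma_k)\in\ell^1$ with

$$v_k-V(z_k-y)\to0,\qquad v_{k+1}-v_k+\epsilon_k\langle\eta,z_{k+1}-y\rangle\le\gamma_k.$$

Then $\bar z_n$ converges weakly to a point of $S$. So does $z_k$ if all its weak cluster points lie in $S$.

*Proof.* Summing gives $\langle\eta,\bar z_n-y\rangle\le c/\sigma_n$. A weak cluster point $\bar z$ of the averages therefore satisfies $\langle0-\eta,\bar z-y\rangle\ge0$ on the whole graph. By maximality, $\bar z\in S$.

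Taking $\eta=0$ shows that $V(z_k-y)$ converges for each $y\in S$. For $y,y'\in S$, the continuous affine function $\ell(z)=V(z-y)-V(z-y')$ thus has a limit along $(z_k)$, hence also along $(\bar z_n)$. If $y,y'$ are weak cluster points of the same one of these sequences, then $\ell(y)=\ell(y')$. This means $V(y-y')=0$, and (6) gives $y=y'$. ∎

*Proof of Theorem 1.* Fix $(y,\eta)\in\operatorname{gph}(A+N_C)$ and $q\in Z$ with $\eta-L^*q\in Ay$. For $\tau$ as in Lemma 2, put

$$w_k=z_k-y,\qquad d_k=R_+w_{k+1}-R_-w_k.$$

Since $M_+y=M_-y$, equations (2) and (5) and the monotonicity of $A$ give

$$V(w_{k+1})-V(w_k)+\|d_k\|^2+\tfrac{1-\tau}4\|\delta_k\|_P^2+\epsilon_k\langle\eta,w_{k+1}\rangle\le\epsilon_k\langle q,Lz_{k+1}\rangle.\tag{7}$$

Moreover, by (4),

$$(R_+-R_-)w_{k+1}=d_k-R_-\delta_k,\qquad\|Lz_{k+1}\|^2\le2\|d_k\|^2+c\|\delta_k\|_P^2.\tag{8}$$

*Case $\kappa<1$.* Choose $\tau\in(\kappa,1)$, so that $V$ is coercive. From (7), (8) and Young's inequality,

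$$V(w_{k+1})-V(w_k)+\epsilon_k\langle\eta,w_{k+1}\rangle\le c\,\epsilon_k^2.$$

With $y\in S$ and $\eta=0$, this shows that $(z_k)$ is bounded. Lemma 3 applies with $v_k=V(w_k)$.

*Case $\kappa=1$.* Take $\tau=1$, so that $V=\|R_-\cdot\|^2$. By (4) and the Riesz theorem, some $b\in\mathcal K$ satisfies

$$\langle q,Lu\rangle=2\langle b,(R_+-R_-)u\rangle\qquad\forall u\in X.$$

Set $v_k=\|R_-w_k+\epsilon_kb\|^2$ and $\tilde v_{k+1}=\|R_-w_{k+1}+\epsilon_kb\|^2$. Using the identity in (8) and completing squares, we rewrite (7) as

$$\tilde v_{k+1}-v_k+\|d_k-\epsilon_kb\|^2+\epsilon_k\langle\eta,w_{k+1}\rangle\le\epsilon_k^2\|b\|^2.\tag{9}$$

The numbers $\theta_k=\epsilon_k-\epsilon_{k+1}\ge0$ are summable, and

$$v_{k+1}\le(1+\theta_k)\big(\tilde v_{k+1}+\theta_k\|b\|^2\big).\tag{10}$$

First take $y\in S$ and $\eta=0$. By (9), (10) and Gronwall's lemma, $(v_k)$ and $(d_k)$ are bounded. Hence so is

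$$(R_++R_-)w_{k+1}=d_k+R_-w_k+R_-w_{k+1},$$

and $(z_k)$ is bounded by (4).

For arbitrary $(y,\eta)$, (10) now gives $v_{k+1}\le\tilde v_{k+1}+c\,\theta_k$. Together with (9), this is the hypothesis of Lemma 3. ∎

## 4. ERGODIC AND WEAK CONVERGENCE: $\kappa<+\infty$

For $\kappa>1$, the term $\|\delta_k\|_P^2$ in (7) has the wrong sign. The energy identity (3) compensates for it when the nonpotential part of $A$ grows at most linearly.

**Theorem 2.** Assume

- $(\mathcal H_0)$ and $(\mathcal H_1)$, with $(\epsilon_k)$ nonincreasing;
- $\omega=0$ on $C\times C$;
- $A_j=\partial f_j+B_j$, where $f_j$ is closed, convex and proper, and $B_j$ is maximal monotone and everywhere defined, with $\|g\|\le c(1+\|x\|)$ for all $g\in B_jx$.

Then, for every sequence generated by $(BR)$,

- $(z_k)$ is bounded, and $\sum_k(\|\delta_k\|^2+\|Lz_k\|^2)<+\infty$;
- $\bar z_n$ converges weakly to a point of $S$;
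- if all $B_j=0$ and $\sup_k(1/\epsilon_{k+1}-1/\epsilon_k)<+\infty$, then $z_k$ itself converges weakly to a point of $S$.

*Proof.* Take $\tau=\max(\kappa,1)$ and keep the notation of Section 3. From (7), (8) and Young's inequality, there is a constant $c_1$ such that

$$V(w_{k+1})-V(w_k)+\tfrac14\|Lz_{k+1}\|^2+\epsilon_k\langle\eta,w_{k+1}\rangle\le\epsilon_k^2\|q\|^2+c_1\|\delta_k\|_P^2.\tag{11}$$

*Step 1: estimates.* Let $\Phi(z)=\sum_jf_j(x_j)$ and $B=B_1\times\dots\times B_N$. Fix $y\in S$ and $\eta=0$. Write $-L^*q=\xi+g$ with $\xi\in\partial\Phi(y)$ and $g\in By$. Similarly, write $p_k=\xi_k+g_k$. Set

$$D(z)=\Phi(z)-\Phi(y)-\langle\xi,z-y\rangle\ge0.$$

Since $\xi_k-\xi\in\partial D(z_{k+1})$, we have $\langle p_k+L^*q,w_{k+1}\rangle\ge D(z_{k+1})$. We may therefore add $\epsilon_kD(z_{k+1})$ to the left sides of (7) and (11).

For $k\ge1$, we also have

$$\langle p_k,\delta_k\rangle\ge D(z_{k+1})-D(z_k)-\langle q,L\delta_k\rangle-c(1+\|w_{k+1}\|)\|\delta_k\|.$$

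Define $e_k=\epsilon_kD(z_k)+\frac12\|Lz_k-\epsilon_kq\|^2$ and $\mu_k=\epsilon_k^2+\epsilon_k-\epsilon_{k+1}$. The sequence $(\mu_k)$ is summable. Lowering $\epsilon$ from $\epsilon_k$ to $\epsilon_{k+1}$ increases $\epsilon D(z)+\frac12\|Lz-\epsilon q\|^2$ by at most $(\epsilon_k-\epsilon_{k+1})\|q\|\|Lz\|$. Hence (3) and Young's inequality yield

$$e_{k+1}-e_k+\tfrac14\|\delta_k\|_P^2\le c\,\mu_k(1+\|w_{k+1}\|^2).\tag{12}$$

Choose $\lambda\ge\max(2\tau,4c_1+4)$ and put

$$W_k=V(w_k)+\lambda e_k+1+\tau\epsilon_0^2\|q\|^2.$$

Since $\frac\tau2\|Lz_k\|^2\le2\tau e_k+\tau\epsilon_0^2\|q\|^2$, inequality (6) gives $W_k\ge1+\frac18\|w_k\|_P^2$. Adding (11) and $\lambda$ times (12), we obtain

$$W_{k+1}+\|\delta_k\|_P^2+\tfrac14\|Lz_{k+1}\|^2+\epsilon_kD(z_{k+1})\le W_k+c\,\mu_kW_{k+1}.$$

Eventually $c\mu_k\le\frac12$, so $(W_k)$ is bounded by Gronwall's lemma. Thus $(z_k)$ is bounded and

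$$\sum_k\big(\|\delta_k\|_P^2+\|Lz_{k+1}\|^2+\epsilon_kD(z_{k+1})\big)<+\infty.\tag{13}$$

*Step 2: averages.* By (13), the right side of (11) is summable for every $(y,\eta)$. Lemma 3 applies.

*Step 3: from averages to iterates.* Under the additional assumptions, $D(z)=\Phi(z)-\Phi(y)+\langle q,Lz\rangle$, with $y,q$ as in Step 1. Following the energy argument of [3, 4], set

$$F_k=\Phi(z_k)-\Phi(y)+\Psi(z_k)/\epsilon_k.$$

By (3), $F_{k+1}\le F_k+c\,\Psi(z_{k+1})$, so $F_k$ has a limit in $[-\infty,+\infty)$. The ratios $\epsilon_k/\epsilon_{k+1}$ are bounded, and

$$\epsilon_kF_{k+1}=\epsilon_kD(z_{k+1})-\epsilon_k\langle q,Lz_{k+1}\rangle+\frac{\epsilon_k}{\epsilon_{k+1}}\Psi(z_{k+1}).$$

This is absolutely summable by (13). Since $\sum\epsilon_k=+\infty$, we get $F_k\to0$.

As $Lz_k\to0$, it follows that $D(z_k)\to0$. Each weak cluster point $z_\infty$ thus lies in $C$ and minimizes $D$. Hence $-L^*q\in\partial\Phi(z_\infty)$ and $z_\infty\in S$. The last assertion of Lemma 3 concludes the proof. ∎

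## 5. DIVERGENCE RESULTS: $\kappa>1$

We identify the space $X_j\times X_j$ of the doubled game with $X_j^{\mathbb C}$. We say that $(BR)$ *escapes* if some initial point gives

$$\|z_n\|\to+\infty\quad\text{and}\quad\|\bar z_n\|\to+\infty.$$

If some $\alpha_j$ is zero, this definition allows finitely many initial terms of $(\epsilon_k)$ to be deleted first. Deletion preserves all our assumptions on $(\epsilon_k)$.

**Theorem 3.** Assume

- $\kappa>1$;
- $(\mathcal H_1)$ and $\epsilon_{k+1}/\epsilon_k\to1$.

Then there are maximal and strongly monotone operators $A_j$ in the doubled game such that

- $(\mathcal H_0)$ holds with $S=\{0\}$;
- $(BR)$ escapes, and $\|z_k\|$ grows geometrically.

If $X$ has finite dimension, the $A_j$ can be taken single-valued and $C^\infty$.

Two reductions will serve here and in Section 6.

*Reduction to finite dimension.* Choose $u,v$ for which (1) fails with constant $1$. In Section 6, choose instead $u,v\in C$ with $\omega(u,v)\ne0$. Restrict the coupling to $X_j'=\operatorname{span}(u_j,v_j)$. The hypothesis on $\kappa$ is preserved.

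Suppose that we have an example on the doubled spaces $X_j'$, with continuous strongly monotone maps $A_j'$ vanishing at $0$. Set $A_j=A_j'+N_{X_j'}$. Orbits of the restricted game are then orbits of the original one. The subspace $X'^\perp+C^\perp$ is closed, since it contains a closed subspace of finite codimension. So $A+N_C=A'+N_{X'\cap C}$ is maximal monotone, and $0$ is its only zero.

*The first rounds.* It suffices to construct the orbit for $k\ge k_0$. Indeed, if all $\alpha_j>0$, the block triangular operator $M_-$ has diagonal $(\alpha_jI)$ and is invertible. We can then solve (2) backwards to $k=0$ in the restricted game.

*Proof of Theorem 3.* Let $X$ have finite dimension.

*Step 1: an unstable mode.* By Lemma 1, $Q_1(\phi)$ fails to be nonnegative for some $\phi$. The operator $T=\cos\phi\,H+i\sin\phi\,\Omega$ is self-adjoint, and

$$Q_1(\phi)=\cos\phi\;T+\sin^2\!\phi\;P,\qquad M_+-e^{-2i\phi}M_-=e^{-i\phi}(T+i\sin\phi\;P).$$

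Diagonalize $P^{-1}T$ in a $P$-orthonormal basis. By the first identity, one of its real eigenvalues $t$ satisfies $t\cos\phi+\sin^2\phi<0$. By the second, $P^{-1}(M_+-e^{-2i\phi}M_-)$ has the eigenvalue $e^{-i\phi}(t+i\sin\phi)$, whose real part is that negative number.

By continuity of eigenvalues, there are $\rho,a\in\mathbb C$ and $\zeta\ne0$ such that

$$|\rho|>1,\qquad\operatorname{Re}a>0,\qquad(M_+-\rho^{-1}M_-)\zeta=-aP\zeta.\tag{14}$$

*Step 2: the operators.* Let $\nu=\operatorname{Re}a/(2|a|)$. Choose $k_0$ such that $2|\log(\epsilon_k/\epsilon_{k+1})|\le\nu\log|\rho|$ for $k\ge k_0$. There is a $C^\infty$ function $h$ on $[0,+\infty)$, constant near $0$, with

$$\inf h>0,\qquad r|h'(r)|\le\nu h(r),\qquad h(|\rho|^{k+1})=1/\epsilon_k\quad(k\ge k_0).$$

To obtain it, interpolate $\log h$ as a function of $\log r$ by smooth monotone steps whose slopes are at most twice the mean slope.

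Write $\|x\|_j^2=\langle P_jx,x\rangle$ and define

$$A_jx=a\,h\big(\|x\|_j/\|\zeta_j\|_j\big)P_jx\quad\text{if }\zeta_j\ne0,\qquad A_j=P_j\quad\text{otherwise}.$$

In the first case, with $r=\|x\|_j/\|\zeta_j\|_j$,

$$\operatorname{Re}\langle DA_j(x)\xi,\xi\rangle\ge\big(h(r)\operatorname{Re}a-|a|\,r|h'(r)|\big)\|\xi\|_j^2\ge\tfrac12h(r)\operatorname{Re}a\,\|\xi\|_j^2.$$

So every $A_j$ is smooth and strongly monotone, and vanishes at $0$. In particular, $(\mathcal H_0)$ holds with $S=\{0\}$.

*Step 3: the orbit.* Let $z_k=\rho^k\zeta$. For $k\ge k_0$ we have $\epsilon_kAz_{k+1}=aPz_{k+1}$, so (2) follows from (14).

For the averages, put $s_n=(\epsilon_{n-1}\rho^n)^{-1}\sum_{k_0\le k<n}\epsilon_k\rho^{k+1}$. Then

$$s_{n+1}=1+\frac{\epsilon_{n-1}}{\epsilon_n\rho}\,s_n.$$

The coefficient tends to $1/\rho$, so $s_n\to\rho/(\rho-1)\ne0$. Since $\epsilon_n^{1/n}\to1$ and $\sigma_n=O(n)$, we conclude that $\|\bar z_n\|\to+\infty$. ∎

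**Remarks.**

- For $\epsilon_k=1/(k+1)$, these finite-dimensional operators satisfy $\|A_jx\|\le c\|x\|\log(2+\|x\|)$. The growth assumption of Theorem 2 thus cannot be relaxed by a logarithmic factor.
- Doubling cannot be omitted from Theorem 3. If all $X_j=\mathbb R$, every $A_j$ is a subdifferential, and Theorem 2 applies whenever $\kappa$ is finite.

## 6. SLOW-FAST DYNAMICS: $\kappa=+\infty$

Formally, as $\epsilon_k\to0$, the iterates approach $C$ quickly and then follow

$$\tfrac12(P+\Omega)\dot z+Az+N_C(z)\ni0.$$

If $\omega$ does not vanish on $C$, the order of play rotates the velocity, however small the steps are. We now prove that this can destroy stability.

**Theorem 4.** Assume

- $\omega$ does not vanish on $C\times C$;
- $\epsilon_k\to0$ and $\sum\epsilon_k=+\infty$.

Then, whatever the costs, there are strongly monotone operators $A_j$ in the doubled game, of the form allowed in Theorem 2, such that

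- $(\mathcal H_0)$ holds with $S=\{0\}$;
- $(BR)$ escapes.

The $A_j$ do not depend on $(\epsilon_k)$. They can be taken linear if $X$ has finite dimension.

*Proof.* The reduction of Section 5 adds only subdifferentials of indicator functions, so we may assume finite dimension. We work in $X^{\mathbb C}$, with norm $|\cdot|=\|\cdot\|_P$.

*Step 1: the operators.* Define $J$ on $C^{\mathbb C}$ by $\langle PJy,v\rangle=\langle\Omega y,v\rangle$ for $y,v\in C^{\mathbb C}$. It is skew-adjoint for the $P$-product and nonzero, so it has an eigenvalue $is$ with $s\in\mathbb R\setminus\{0\}$. Put

$$a=1-2i/s,\qquad A_j=aP_j,\qquad\Lambda=-2a(I+J)^{-1}.$$

The $A_j$ are strongly monotone because $\operatorname{Re}a=1$. The operator $\Lambda$ is normal, and its eigenvalue $-2a/(1+is)$ has real part $2/(1+s^2)>0$.

*Step 2: the fast variable.* The symmetric part of $M_+$ is coercive. Hence $G=M_+^{-1}M_-$ is defined, and so is the projection $\Pi$ onto $C^{\mathbb C}$ given by $M_+(z-\Pi z)\perp C^{\mathbb C}$. Since $I-\Pi$ vanishes on $\ker L$, we have $|z-\Pi z|\le c\|Lz\|$.

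Identity (3) with $A=0$ reads

$$\|LGz\|^2+|Gz-z|^2=\|Lz\|^2.$$

Also $|Gz-z|=|M_+^{-1}Hz|\ge c\|Lz\|$. So $\|LGz\|\le r\|Lz\|$ for some $r<1$.

By (2), $z_{k+1}=Gz_k+O(\epsilon_k|z_k|)$. With $y_k=\Pi z_k$, and since $Gy_k=y_k$, this gives

$$\|Lz_{k+1}\|\le r\|Lz_k\|+c\,\epsilon_k\big(\|Lz_k\|+|y_k|\big),\qquad z_{k+1}=y_k+O\big(\|Lz_k\|+\epsilon_k|y_k|\big).\tag{15}$$

*Step 3: the slow variable.* Testing (2) against $v\in C^{\mathbb C}$ gives

$$\tfrac12\langle P(I+J)(y_{k+1}-y_k),v\rangle=-\epsilon_k\langle aPz_{k+1},v\rangle.\tag{16}$$

By (15),

$$y_{k+1}=(I+\epsilon_k\Lambda)y_k+O\big(\epsilon_k\|Lz_k\|+\epsilon_k^2|y_k|\big).\tag{17}$$

*Step 4: an invariant cone.* Let $\lambda>0$ be the largest real part of an eigenvalue of $\Lambda$. Split $y=\Pi z$ orthogonally as $y'+y''$, where $y'$ corresponds to the eigenvalues with real part $\lambda$. Choose $\gamma\in(0,\lambda/3]$ so that all other real parts are at most $\lambda-3\gamma$. Consider the cone

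$$\Gamma=\{z:\ |y''|\le|y'|,\ \|Lz\|\le\vartheta|y'|\}.$$

For $z_k\in\Gamma$, the remainder in (17) is at most $c\,\epsilon_k(\vartheta+\epsilon_k)|y_k'|$. Fix $\vartheta>0$ small, and then $k_0$ large. For $k\ge k_0$ and $z_k\in\Gamma$, normality of $\Lambda$, (15) and (17) give

$$|y'_{k+1}|\ge\big(1+(\lambda-\gamma)\epsilon_k\big)|y_k'|,\qquad|y''_{k+1}|\le\big(1+(\lambda-2\gamma)\epsilon_k\big)|y_k'|,$$

$$\|Lz_{k+1}\|\le(r\vartheta+c\,\epsilon_k)|y_k'|\le\vartheta|y'_{k+1}|.$$

Thus $z_{k+1}\in\Gamma$. Starting from $z_{k_0}\in\Gamma\setminus\{0\}$, we get $|y_n|\ge c\,e^{\gamma\sigma_n}$, so $\|z_n\|\to+\infty$. Finally, summing (16) gives

$$\Big|\sum_{k_0\le k<n}\epsilon_kz_{k+1}\Big|\ge c\,|y_n-y_{k_0}|.$$

Dividing by $\sigma_n$ shows that $\|\bar z_n\|\to+\infty$. ∎

## 7. INTERPRETATION OF THE CONDITION. EXAMPLES

**Example 1: two-player interactions.** For $N=2$, put $U_\pm=L_1u_1\pm L_2u_2$ and $V_\pm=L_1v_1\pm L_2v_2$. Then

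$$2\omega(u,v)=\langle U_-,V_+\rangle-\langle U_+,V_-\rangle,\qquad\|U_-\|^2\le2\big(\|L_1u_1\|^2+\|L_2u_2\|^2\big),$$

and likewise for $V_-$. Cauchy–Schwarz gives $\kappa\le\frac12$. With $L_1=I$, $L_2=-I$ and zero costs, Theorem 1 is Passty's theorem for two operators.

The quantities $\omega(u,v)$, $\|Lu\|^2$ and $\sum_j\|L_ju_j\|^2$ are additive in $\Psi$. Another use of Cauchy–Schwarz gives $\kappa\le\frac12$ for every sum of nonnegative quadratic forms involving two players each, in every order of play. This covers discretized domain decomposition with any number of subdomains, when the penalty is the sum of the squared interface jumps.

**Example 2: a shared resource.** Let $X_j=\mathbb R$ and $Lz=x_1+\dots+x_N$. For $u,v\in C$, the vectors $(u_j,v_j)$ are the edges of a closed plane polygon, and $\omega(u,v)$ is twice its signed area. A polygon with two edges has no area, but a triangle does. Hence $\kappa=+\infty$ for $N\ge3$.

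For $N=3$ and zero costs, $s=1/\sqrt3$. The example of Theorem 4 consists of three players in the plane $\mathbb C$, each with the operator $x\mapsto(1-2\sqrt3\,i)x$.

**Example 3: the least stabilizing cost.** Let $X_j=\mathbb R$, $N\ge3$, $\alpha_j=\alpha$ and

$$\Psi(z)=\tfrac12\Big(\sum_jx_j\Big)^2+\tfrac\theta2\sum_jx_j^2,\qquad\theta>0.$$

Here $C=\{0\}$, so $\kappa$ is finite. For $t>0$, the matrix $(1+it\operatorname{sgn}(j-l))_{jl}$ has eigenvectors $(\mu^j)_j$, where $\mu^N=\frac{1+it}{1-it}$. The eigenvalues are $it\frac{\mu+1}{\mu-1}$, and the least is $-t\cot\frac{\pi-\arctan t}N$. By Lemma 1,

$$\kappa\le1\iff1+\theta+2\alpha\ \ge\ \sup_{t>0}\Big(\frac1t\cot\frac{\pi-\arctan t}N-\frac\theta{t^2}\Big).$$

As $\theta\to0$, the least admissible cost is asymptotic to $\cot^2(\pi/N)/(8\theta)$. In particular, the range $1<\kappa<+\infty$ does occur.

**Example 4: the order matters.** Take four scalar players with

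$$2\Psi(z)=(x_1-x_2)^2+(x_1-x_2)(x_3-x_4)+(x_3-x_4)^2.$$

The space $C$ is spanned by $u=(1,1,0,0)$ and $v=(0,0,1,1)$. In the order $1,2,3,4$ we find $\omega(u,v)=0$. Theorem 2 then applies for all costs, and Theorem 1 for large costs. In the order $1,3,2,4$ we find $\omega(u,v)=1$. Thus one and the same linear strongly monotone doubled game escapes in the second order and has convergent averages in the first.

## PERSPECTIVES

- Can the monotonicity of $(\epsilon_k)$ be dropped when $\kappa=1$?
- What replaces Theorem 2 when $L$ does not have closed range, as for traces in $L^2$ of an interface?
- For nonquadratic $\Psi$, the Hessian defines an order form at each point of $C$. Is its vanishing still the right condition?
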